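# Smallest Estimation Error Tubes for Adaptive Output Feedback MPC without Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive output feedback model predictive control (MPC) tightens its state constraints by a bound on the state estimation error. This work determines how small that bound can be when it must hold for every admissible input. The plants are linear, in observable canonical form, with polytopic parameter uncertainty and bounded disturbances. The smallest precomputed bound, the smallest bound certified from data, and the smallest actual error are each shown to be, asymptotically, half the width of a set of indistinguishable states. For stable single-output plants with an interval input matrix, box-bounded inputs and disturbances, and a state constraint containing the reachable set, the last two are found in closed form. On this class an observer that learns nothing gives the best precomputed bound, exactly under stated conditions and within an absolute constant always. The certified bound can be smaller by a factor proportional to the plant order. For square-summable disturbances, we also give a necessary and sufficient frequency condition for recovering the state without excitation. It allows nonminimum-phase zeros.

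## I. Introduction

Output feedback MPC steers a state estimate and reserves a margin for the estimation error [1]. When the plant parameters are unknown, the margin must cover their effect too. Dey and Bhasin [2], extending [3], combine an adaptive observer with two tubes. The inner tube contains the estimate. The outer tube adds error sets that are computed without looking at the data. Their later scheme [4] shrinks these sets online by set membership identification. Neither scheme assumes persistent excitation. This raises a question: *how much of the gap between the two tubes can learning remove, if the input need not be exciting?*

Parts of an answer are classical. For a given data record, the midpoint of the consistent values is the optimal estimate [5], [6]. Tse, Dahleh and Tsitsiklis [7] characterized the best asymptotic error in identifying a plant through pairs of models that the data never separate. Kjellqvist [8] bounds the quadratic minimax estimation level for finitely many models. Boyd and Sastry [9] describe parameter convergence through the input spectrum. State convergence without excitation is known under sufficient structural conditions of passivity type and their relaxations [10]–[12]. We know of no exact result for the state of a constrained uncertain plant, and no necessary and sufficient condition for its recovery.

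Unlike a parameter, a state moves, so it matters *when* a wrong model is exposed. A model may fit the entire past, give a wrong state now, and be refuted a few steps later. A precomputed bound must cover this event at every instant. Along one trajectory, however, it occurs at a fixed size only finitely often. Asymptotic accuracy is therefore governed by ambiguity over both past and future, although the observer is causal.

This paper makes that distinction exact.

- Theorem 1 determines three optimal asymptotic bounds over all deterministic observers.
- Theorem 2 evaluates them for the stable interval plants of Assumption 2. For the second state, as the disturbance bound tends to zero, the precomputed bound exceeds the online one by a factor of order $n$.
- Theorem 3 finds the exact limit set of the observer of [2] for square-summable disturbances, when the estimate obeys the state constraint. The set does not depend on the filter or the gain.
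- Theorem 4 decides, for such disturbances, when any observer recovers the state. The observer of [2] then does so.
- Theorem 5 treats persistent disturbances on interval plants, with a deadbeat filter. For an even number of inputs and certain orders, the observer of [2] keeps returning to the edge of its tube. A dead zone always brings it within a factor two of the best asymptotic error.

The lower bounds concern error bounds valid for all admissible inputs, as those of [2]–[4] are. A bound tailored to one controller may be smaller. No new MPC scheme is proposed.

### A. Notations

The Euclidean norm is $\|\cdot\|$, the Minkowski sum is $\oplus$, and $x^{(i)}$ is the $i$th entry of $x$. The operator $vec$ stacks rows. Time intervals consist of integers. For a set $\mathcal N$, let $h(\mathcal N,c)\triangleq\sup_{\xi\in\mathcal N}c^\intercal\xi$.

## II. Problem Formulation

Consider the plant of [2],

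$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad y_t=Cx_t, \tag{1}$$

$$A=S+\mathcal AC,\qquad S=\begin{bmatrix}0&I_{n-q}\\0&0\end{bmatrix},\qquad C=[I_q\;\;0],$$

with $x_t\in\mathbb X\subset\mathbb R^n$, $u_t\in\mathbb U\subset\mathbb R^m$ and $d_t\in\mathbb D$. The unknown parameter is $\psi=(vec\,\mathcal A,vec\,B)\in\Psi$. With $Z_t\triangleq[I_n\otimes y_t^\intercal\;\;I_n\otimes u_t^\intercal]$, the dynamics read $x_{t+1}=Sx_t+Z_t\psi+d_t$.

**Assumption 1.** The sets $\Psi,\mathbb X,\mathbb U,\mathbb D$ are compact convex polytopes. The last three contain the origin in their interior.

This assumption holds throughout. A *trajectory* of $\psi$ on an interval is a solution of (1) that respects $\mathbb X,\mathbb U,\mathbb D$. No input is attached to the last instant, if there is one. Its inputs and outputs form its *record*, and we say that $\psi$ *produces* this record. An *observer* is any deterministic rule that maps the record on $[0,t]$ to an estimate $\hat x_t$. Put $\tilde x_t\triangleq x_t-\hat x_t$.

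For $c\ne0$, define the following, where suprema range over all $\psi\in\Psi$ and their trajectories.

1. The *precomputed bound* is $r_1(c)\triangleq\inf\limsup_t\sup|c^\intercal\tilde x_t|$. The infimum is over observers, and the trajectories are on $[0,t]$.
2. The *online bound* is $r_2(c)\triangleq\inf\sup\limsup_t\beta_t$, with trajectories on $[0,\infty)$. The infimum is over observers together with certificates $\beta_t$. A certificate is a function of the record on $[0,t]$ such that $|c^\intercal\tilde x_t|\le\beta_t$ on every trajectory on $[0,t]$.
3. The *actual error* is $r_3(c)\triangleq\inf\sup\limsup_t|c^\intercal\tilde x_t|$. The infimum is over observers, and the trajectories are on $[0,\infty)$.

The objective is to determine these numbers. Our lower bounds use only $x_0=0$, so prior knowledge of the initial state that admits the origin does not change them.

The first number is a floor for the sets of [2]. These are generated from a Schur matrix $F=S+\mathcal FC$ by

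$$\widetilde{\mathbb X}_{t+1}=F\widetilde{\mathbb X}_t\oplus\Omega_1^{yu}\oplus\mathbb D, \tag{2}$$

where $\Omega_1^{yu}$ collects the vectors $Z(\psi-\psi')$ for $y\in C\mathbb X$, $u\in\mathbb U$ and $\psi,\psi'\in\Psi$. The second number is a floor for data-dependent sets such as those of [4].

## III. Smallest Tubes over All Observers

### A. Ambiguity Sets

A *twin* is a pair of trajectories on $(-\infty,0]$, of parameters $\psi,\psi'\in\Psi$, with the same record. A record on $\mathbb Z$ is *shared* if both $\psi$ and $\psi'$ produce it. Each of the following sets consists of the differences $x_0-x_0'$ over a class of twins.

- $\mathcal N_1$: all twins.
- $\mathcal N_2$: twins whose record extends to a shared record.
- $\mathcal N_3$: twins in which each trajectory extends to a trajectory on $\mathbb Z$ with a shared record. The two extensions may have different records.
- $\mathcal N_0$: twins that extend to two disturbance-free trajectories on $\mathbb Z$ with a common record.

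The sets are symmetric, and $\mathcal N_0\subseteq\mathcal N_3\subseteq\mathcal N_2\subseteq\mathcal N_1$.

**Lemma 1.**

(a) Let $w_l$ be trajectories of $\psi_l\to\psi$ on intervals that exhaust an interval $J$. A subsequence converges at every instant to a trajectory of $\psi$ on $J$.

(b) Let $0<\sigma<1$ and $\chi_t\triangleq\sigma\max\{0,1-|t|/T\}$. For all large $T$, multiplying the state and input of any trajectory by $\chi_t$ gives a trajectory of the same parameter.

*Proof.* Part (a) follows by a diagonal argument from compactness. In (b), the new disturbance is

$$\chi_td_t+(\chi_{t+1}-\chi_t)x_{t+1}. \tag{3}$$

It lies in $\sigma\mathbb D\oplus(1-\sigma)\mathbb D=\mathbb D$ once $\pm\mathbb X/T\subseteq(1-\sigma)\mathbb D$. ∎

We call the tapered trajectory on $[-T,T]$ a *piece*. Pieces begin and end at the origin, so pieces of one parameter can be concatenated. Tapering preserves equality of records.

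Along a trajectory on $[0,\infty)$, let $\Psi_t$ be the set of parameters that produce the record on $[0,t]$. These sets are compact and nested, so they converge in Hausdorff distance to $\Psi_\infty\triangleq\bigcap_t\Psi_t$. By Lemma 1(a), every member of $\Psi_\infty$ produces the whole record. It also produces every limit of shifts of that record by times $t_l\to\infty$.

### B. Optimal Bounds

**Theorem 1.** Under Assumption 1, $r_j(c)=\tfrac12h(\mathcal N_j,c)$ for $j=1,2,3$.

*Proof. Upper bounds for $j=1,2$.* Consider the values of $c^\intercal x_t$ over all trajectories with the measured record. Let $c^\intercal\hat x_t$ be the midpoint of the two extreme values, and let $\beta_t$ be half their distance. The extremes are attained by two trajectories with parameters in $\Psi_t$.

Take any times $t_l\to\infty$ and any records, and shift $t_l$ to zero. By Lemma 1(a), a subsequence of these pairs converges to a twin. This proves the bound for $j=1$.

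Now let all the records come from one infinite trajectory. Both limit parameters then lie in $\Psi_\infty$. Along a further subsequence the shifted infinite record converges, and its limit is a shared extension of the record of the twin. This proves the bound for $j=2$.

*Upper bound for $j=3$.* Call $(\mathcal P,\psi,w)$ a *scenario* if $\mathcal P\subseteq\Psi$ is compact, $\psi\in\mathcal P$, and $w$ is a trajectory of $\psi$ on $\mathbb Z$ whose record is produced by every member of $\mathcal P$. By Lemma 1(a) and compactness in the Hausdorff metric, every sequence of scenarios has a subsequence converging to a scenario.

Fix an integer $L$. For $t\ge L$, let $J_t$ be the set of values $c^\intercal x_0$ over the scenarios such that

- $\mathcal P$ is within $1/L$ of $\Psi_t$, and
- the record of $w$ on $[-L,0]$ is within $1/L$ of the measured record on $[t-L,t]$.

Set $c^\intercal\hat x_t=(\inf J_t+\sup J_t)/2$ whenever $J_t$ is nonempty.

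Given $\epsilon>0$, we claim that $\operatorname{diam}J_t\le h(\mathcal N_3,c)+\epsilon$ for all records and times, once $L$ is large. Otherwise, letting $L\to\infty$ gives two scenarios with the same $\mathcal P$, the same past record, and $c^\intercal(x_0-x_0')\ge h(\mathcal N_3,c)+\epsilon$. Both parameters lie in $\mathcal P$, so both records are shared. Hence $x_0-x_0'\in\mathcal N_3$, a contradiction.

Next, every sequence $t_l\to\infty$ has a subsequence along which the shifted true trajectory converges to some $w$. Then $(\Psi_\infty,\psi,w)$ is a scenario, and it meets both conditions at $t_l$ for large $l$. Thus $\operatorname{dist}(c^\intercal x_t,J_t)\to0$, and $\limsup_t|c^\intercal\tilde x_t|\le(h(\mathcal N_3,c)+\epsilon)/2$.

*Lower bounds.* Fix $\xi=x_0-x_0'\in\mathcal N_j$ and $\sigma<1$. It suffices to prove $r_j(c)\ge\sigma c^\intercal\xi/2$.

For $j=1$, taper the twin and precede it by zeros. At any time $t\ge T$, this gives two trajectories with the same record and with final states $\sigma x_0$ and $\sigma x_0'$. One of the two errors is at least $\sigma c^\intercal\xi/2$.

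For $j=2$, repeat the tapered shared record forever. At the center of any piece, the record so far is produced by $\psi$ with final state $\sigma x_0$. To see this, use its two-sided trajectory for the earlier pieces and its member of the twin for the last half piece. Likewise, $\psi'$ produces it with final state $\sigma x_0'$. So $\beta_t\ge\sigma c^\intercal\xi/2$ at every center.

For $j=3$, let $w,w'$ be the two extensions. We build a record piece by piece. The first half of each piece is their common tapered past. At the center, $c^\intercal\hat x_t$ is at distance at least $\sigma c^\intercal\xi/2$ from $\sigma c^\intercal x_0$ or from $\sigma c^\intercal x_0'$. Complete the piece with the record of $w$ in the first case, and with that of $w'$ otherwise.

One case occurs infinitely often, say the first. The parameter $\psi$ produces the whole record: it uses $w$ on those pieces, and it can produce the other pieces because the record of $w'$ is shared. On this trajectory the error is at least $\sigma c^\intercal\xi/2$ infinitely often. ∎

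## IV. Tubes for Interval Plants

**Assumption 2.** There is one output, and $A$ is known and Schur. Each entry of $B$ ranges independently within $\rho>0$ of the corresponding entry of a known $B^\circ$. Further, $\mathbb U=[-1,1]^m$ and $\mathbb D=[-\delta,\delta]^n$ with $\delta>0$. The set $\mathbb X$ contains every state reachable from the origin under these bounds.

Fix a coordinate $2\le i\le n$, let $c$ be the $i$th unit vector, and put

$$k\triangleq i-1,\qquad \ell\triangleq n-k,\qquad \omega\triangleq m\rho .$$

With $F=S$, the set (2) has half-width $\ell(2\omega+\delta)$ in this coordinate for $t\ge n$.

### A. Inputs That Hide a Parameter Error

Let $\gamma(m,\ell)$ be the supremum of the numbers $\gamma$ for which there are rows $g_1,\dots,g_\ell\in[-1,1]^{1\times m}$ and a sequence $v:\mathbb Z\to[-1,1]^m$ with

$$\sum_{j=1}^{\ell}g_jv_{s-j}=\begin{cases}\gamma m\ell,&s=0,\\0,&s\ne0.\end{cases} \tag{4}$$

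Clearly $\gamma(m,\ell)\le1$. Call $\ell$ a *Golay number* if $\ell=2^a10^b26^e$ with integers $a,b,e\ge0$.

**Lemma 2.** If $m$ is even and $\ell$ is a Golay number, then (4) holds with $\gamma=1$ and $v$ supported on $[-\ell,-1]$. As $\ell\to\infty$, $\gamma(m,\ell)\to1$ for even $m$, and $\liminf\gamma(m,\ell)\ge1-\frac1{2m}$ for odd $m$. Moreover, $\inf_{m,\ell}\gamma(m,\ell)>0$.

*Proof.* See Appendix I. ∎

### B. The Three Bounds

**Theorem 2.** Under Assumption 2,

$$\ell\delta+\gamma(m,\ell)\,\ell\omega\;\le\;r_1\;\le\;\ell\delta+\ell\omega, \tag{5}$$

$$r_2=\ell\delta+\min\{\ell\omega,\;k\omega+n\delta\}, \tag{6}$$

$$r_3=\ell\delta+\min\{\ell\omega,\;k\omega+k\delta\}. \tag{7}$$

The non-adaptive observer $\hat x_{t+1}=S\hat x_t+\mathcal Ay_t+B^\circ u_t$ guarantees the upper bound in (5) for $t\ge n$. This bound equals $r_1$ if $m$ is even and $\ell$ is a Golay number. It also equals $r_1$, for any $m$, if $\omega\sqrt{2\ell\ln(2\ell)}\le n\delta$.

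*Proof.* Let $a_j,b_j$ be the rows of $\mathcal A,B$, and put $\eta_s^{(j)}\triangleq d^{(j)}_{s-j}$. These numbers range independently over $[-\delta,\delta]$. Iterating (1) gives

$$y_s=\sum_{j=1}^n\big(a_jy_{s-j}+b_ju_{s-j}+\eta_s^{(j)}\big),\qquad x_t^{(i)}=\sum_{j>k}\big(a_jy_{t+k-j}+b_ju_{t+k-j}+\eta_{t+k}^{(j)}\big). \tag{8}$$

The second identity proves the claim about the non-adaptive observer.

For matrices $B,B'$ driven by the same input, define

$$\mu_s\triangleq\sum_{j=1}^n(b_j-b_j')u_{s-j},\qquad \tau\triangleq\sum_{j>k}(b_j-b_j')u_{k-j}.$$

Then $|\tau|\le2\ell\omega$ and $|\mu_k-\tau|\le2k\omega$. Since $A$ is Schur, any admissible $u,\eta$ on $\mathbb Z$ determine a unique bounded solution, and it lies in $\mathbb X$. Two such solutions have equal outputs up to time $s_0$ if and only if

$$\mu_s+\sum_j\big(\eta_s^{(j)}-\eta_s'^{(j)}\big)=0\qquad\text{for all }s\le s_0. \tag{9}$$

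Indeed, under (9) the output difference is a bounded left-infinite solution of a stable homogeneous recursion. For a twin,

$$x_0^{(i)}-x_0'^{(i)}=\tau+D-D',\qquad D\triangleq\sum_{j>k}\eta_k^{(j)},\quad D'\triangleq\sum_{j>k}\eta_k'^{(j)}, \tag{10}$$

with $|D|,|D'|\le\ell\delta$.

*Upper bounds.* The difference (10) is always at most $2\ell(\omega+\delta)$. If the record has a shared extension, then (9) at $s=k$ gives $|\mu_k|\le2n\delta$. Hence $\tau\le2k\omega+2n\delta$.

Suppose that the first trajectory itself extends with a shared record. Apply (9) at $s=k$ to this extension and to a trajectory of $B'$ with the same record. This gives $\mu_k+D\le(k+n)\delta$. Therefore (10) is at most $2k\omega+(k+n+\ell)\delta=2k\omega+2n\delta$. Theorem 1 now yields the three upper bounds.

*Lower bounds.* We show that $\tau+2\ell\delta$ is attained in each of three cases.

1. In $\mathcal N_1$, if $|\mu_s|\le2n\delta$ for $s\le0$. Choose $\eta_s^{(j)}=-\eta_s'^{(j)}=-\mu_s/(2n)$ for $s\le0$. Choose $\eta_k^{(j)}=-\eta_k'^{(j)}=\delta$ for $j>k$, and zero elsewhere.
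2. In $\mathcal N_2$, if $|\mu_s|\le2n\delta$ for all $s$. Take the same twin. Using $\mp\mu_s/(2n)$ for every $s$ instead gives a shared record with the same past.
3. In $\mathcal N_3$, if $|\mu_s|\le2k\delta$ for all $s$. Choose $\eta_s^{(j)}=-\eta_s'^{(j)}=-\mu_s/(2k)$ for $j\le k$ and all $s$, and zero for $j>k$. Then add the pulse $\eta_k^{(j)}=\delta$, $j>k$, to the first trajectory and the opposite pulse to the second. The past record is unchanged. Each resulting record is shared, because the other plant can use the same pulse.

Take the constant input whose entries are all one. Any $\tau\in[0,2\ell\omega]$ can be realized with $\mu_s\equiv\max\{0,\tau-2k\omega\}$, by giving the first $k$ rows of $B-B'$ the opposite sign to the others. Cases 2 and 3 then give (6) and (7).

For (5), let $G$ have $k$ zero rows followed by the rows $g_1,\dots,g_\ell$ of (4). Take $B=B^\circ+\rho G$, $B'=B^\circ-\rho G$ and $u=v$. Then $\mu_s=0$ for $s\ne k$ and $\tau=2\gamma\ell\omega$, so case 1 applies.

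Finally, for every $\ell$ there are signs $\alpha_1,\dots,\alpha_\ell$ whose aperiodic autocorrelations at nonzero lags are at most $\sqrt{2\ell\ln(2\ell)}$ in modulus [17]. Let all entries of $g_j$ and $v_{-j}$ equal $\alpha_j$, with $v$ zero elsewhere. Then $\tau=2\ell\omega$ and $|\mu_s|\le2\omega\sqrt{2\ell\ln(2\ell)}$ for $s\le0$. Case 1 gives the last assertion. ∎

**Remark 1.** In the cases of equality, learning cannot improve the precomputed bound at all, however long it runs. Yet as $\delta\to0$, the online bound tends to $\min\{i-1,\,n-i+1\}\,\omega$, while $r_1$ stays of order $(n-i+1)\omega$. For $i=2$ the ratio is of order $n$.

## V. Convergence of the Adaptive Observer

We return to general plants. Let $F=S+\mathcal FC$ be Schur, $\psi_F\triangleq(vec\,\mathcal F,0)$, $0<\kappa<2$ and $\hat\psi_0\in\Psi$. The observer of [2] is

$$\begin{aligned}
M_{t+1}&=FM_t+Z_t,\quad M_0=0,\quad \phi_t\triangleq M_t^\intercal C^\intercal,\quad W_t\triangleq(I_q+\phi_t^\intercal\phi_t)^{-1},\\
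e_t&=y_t-\phi_t^\intercal(\hat\psi_{t-1}-\psi_F)-CF^t\hat x_0,\\
\hat\psi_t&=\operatorname{proj}_\Psi(\hat\psi_{t-1}+\kappa\phi_tW_te_t),\\
\hat x_t&=M_t(\hat\psi_t-\psi_F)+F^t\hat x_0 .
\end{aligned} \tag{11}$$

The matrices $M_t$ are bounded uniformly over trajectories. Put $\tilde\psi_t\triangleq\psi-\hat\psi_t$, and let $\nu_{t+1}=F\nu_t+d_t$ with $\nu_0=\tilde x_0$. Then

$$\tilde x_t=M_t\tilde\psi_t+\nu_t,\qquad e_t=\phi_t^\intercal\tilde\psi_{t-1}+C\nu_t. \tag{12}$$

### A. The Limit Set

The following estimate is standard; compare [18].

**Lemma 3.** We have $\|\hat\psi_t-\hat\psi_{t-1}\|\le\|e_t\|$. There is also a constant $c_0$, independent of the trajectory and of $T$, such that

$$\|\tilde\psi_T\|^2+\sum_{t=1}^T\|e_t\|^2\le c_0\Big(\|\tilde\psi_0\|^2+\|\tilde x_0\|^2+\sum_{t<T}\|d_t\|^2\Big).$$

*Proof.* Projection is nonexpansive and $\|\phi_tW_t\|\le1/2$, which gives the first claim. Since $W_t\phi_t^\intercal\phi_tW_t\preceq W_t$, (12) gives

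$$\|\tilde\psi_t\|^2\le\|\tilde\psi_{t-1}\|^2-\kappa(2-\kappa)e_t^\intercal W_te_t+2\kappa(C\nu_t)^\intercal W_te_t. \tag{13}$$

Apply Young's inequality to the last term and sum over $t$. The matrices $W_t$ are uniformly positive definite, and the recursion for $\nu$ has finite $\ell_2$ gain. ∎

The next theorem assumes $\hat x_t\in\mathbb X$, which the MPC constraints of [2] impose.

**Theorem 3.** For every $\epsilon>0$ there is $c_\epsilon$ such that every run of (11) with $\hat x_t\in\mathbb X$ for all $t$ satisfies

$$\#\{t\le T:\operatorname{dist}(\tilde x_t,\mathcal N_0)>\epsilon\}\le c_\epsilon\Big(1+\sum_{t\le T}\|d_t\|^2\Big)\qquad\text{for all }T. \tag{14}$$

Moreover, $\mathcal N_0$ is the smallest closed set that attracts $\tilde x_t$ in all such runs with square-summable disturbance, over all plants and initial estimates.

*Proof.* From (11),

$$\hat x_{t+1}=\hat A_t\hat x_t+\hat B_tu_t+(\hat{\mathcal A}_t-\mathcal F)C\tilde x_t+M_{t+1}(\hat\psi_{t+1}-\hat\psi_t), \tag{15}$$

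and $C\tilde x_t=e_t-\phi_t^\intercal(\hat\psi_t-\hat\psi_{t-1})$.

We claim that there is $L$ with the following property. If $t>L$ and $\|e_s\|,\|d_s\|\le1/L$ whenever $|s-t|\le L$, then $\operatorname{dist}(\tilde x_t,\mathcal N_0)\le\epsilon$.

If not, take a counterexample for each $L$, shift its time to zero, and pass to a convergent subsequence. By Lemma 3, the parameter estimates converge at every fixed instant to one and the same $\psi'\in\Psi$. By (15), the limit of $\hat x$ is a disturbance-free trajectory of $\psi'$ on $\mathbb Z$. It has the same record as the limit of $x$, which is also disturbance-free. The limit error therefore lies in $\mathcal N_0$, a contradiction.

At most $L^2\sum_{s\le T+L}(\|e_s\|^2+\|d_s\|^2)$ instants $s\le T+L$ violate the smallness condition. Each affects at most $2L+1$ values of $t$. Lemma 3 and the boundedness of $\Psi,\mathbb X,\mathbb D$ give (14). In particular, $\mathcal N_0$ attracts $\tilde x_t$ when $d\in\ell_2$. It is closed by the compactness argument of Lemma 1(a).

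For minimality, take $\xi\in\mathcal N_0$ and its two trajectories. Concatenate their pieces with taper lengths $T,2T,4T,\dots$. This gives trajectories $x,x'$ of $\psi,\psi'$ with the same record, and $x_t-x_t'=\sigma\xi$ at every center. By (3), both disturbances have total energy $O(1/T)$.

Start the observer at $\hat x_0=0$ and $\hat\psi_0=\psi'$. It sees only the record, so Lemma 3 and (12) apply with $x'$ as the true trajectory. They give $\sup_t\|\hat x_t-x_t'\|=O(T^{-1/2})$. Since $x_t'\in\sigma\mathbb X$, we have $\hat x_t\in\mathbb X$ for large $T$. With $x$ as the true trajectory, $\tilde x_t$ is within $O(T^{-1/2})$ of $\sigma\xi$ infinitely often. Let $T\to\infty$ and then $\sigma\to1$. ∎

**Remark 2.** The difference of a pair defining $\mathcal N_0$ satisfies $C\xi_t=0$. It therefore obeys $\xi_{t+1}=F'\xi_t+Z_t(\psi-\psi')$ for *every* $F'=S+\mathcal F'C$. Suppose $F'$ has no eigenvalue on the unit circle, and let $P_s,P_u$ be its stable and unstable projections. Solving the unstable part backward in time gives

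$$\mathcal N_0\subseteq\bigoplus_{j\ge0}F'^{\,j}P_s\Omega_1^{yu}\;\oplus\;\bigoplus_{j\ge1}F'^{\,-j}P_u\Omega_1^{yu},$$

with the inverse taken on the unstable subspace. So the limit error obeys the tube of every stable filter, and of unstable ones too, whichever filter is actually run.

### B. State Recovery without Excitation

**Theorem 4.** Under Assumption 1, the following are equivalent for $c\neq0$.

(a) For all $\psi,\psi'\in\Psi$ and $|\lambda|=1$, every complex solution of

$$\lambda\zeta=A\zeta+Bv,\qquad \lambda\zeta'=A'\zeta'+B'v,\qquad C\zeta=C\zeta' \tag{16}$$

satisfies $c^\intercal\zeta=c^\intercal\zeta'$.

(b) The observer (11), with any admissible $F$, $\kappa$ and initial estimates, gives $c^\intercal\tilde x_t\to0$ on every trajectory with square-summable disturbance.

(c) Some observer gives $c^\intercal\tilde x_t\to0$ on every such trajectory.

(d) With $\mathbb D$ replaced by $\delta\mathbb D$, $r_2(c)\to0$ as $\delta\to0$.

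*Proof.* We first show that (a) is equivalent to $c^\intercal\mathcal N_0=\{0\}$, whatever $\mathbb X$ and $\mathbb U$ are. If (a) fails, the real or imaginary part of a small multiple of $\lambda^t(\zeta,\zeta',v)$ gives $\xi\in\mathcal N_0$ with $c^\intercal\xi\ne0$.

Conversely, write (16) as $R(\lambda)(\zeta,\zeta',v)=0$. Take a Smith form $R=V_1\Sigma V_2$, where $V_1,V_2$ are polynomial matrices with polynomial inverses. Put $\Lambda\triangleq[c^\intercal\;\;-c^\intercal\;\;0]V_2^{-1}$. Condition (a) says that $\Lambda^{(j)}(\lambda)=0$ at every point of the unit circle where the $j$th column of $\Sigma$ vanishes.

Let $\mathsf z$ be the forward shift, and let $w=(x,x',u)$ be a bounded solution of $R(\mathsf z)w=0$ on $\mathbb Z$. Then $\bar w\triangleq V_2(\mathsf z)w$ is bounded and $\Sigma(\mathsf z)\bar w=0$. If the $j$th column of $\Sigma$ is identically zero, so is $\Lambda^{(j)}$. Otherwise $\bar w^{(j)}$ is a bounded two-sided solution of a scalar recursion. It is then a combination of sequences $\lambda^t$, with $\lambda$ a root of modulus one. In both cases $\Lambda^{(j)}(\mathsf z)\bar w^{(j)}=0$. Summing over $j$ gives $c^\intercal(x-x')=0$.

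For (a)⇒(b), note that $\hat x_t$ is bounded. Enlarge $\mathbb X$ to contain it and apply Theorem 3. The implication (b)⇒(c) is immediate. If (a) fails, the minimality proof of Theorem 3 gives two trajectories with square-summable disturbances, the same record, and $c^\intercal(x_t-x_t')\not\to0$. So (c) fails.

For (d), consider points of $\mathcal N_2$ as $\delta\to0$. A subsequence converges, together with its twins and shared records, to a disturbance-free twin with a disturbance-free shared extension of its record. Since $S^n=0$, a disturbance-free state is determined by the parameter and the last $n$ samples. The limit therefore lies in $\mathcal N_0$. As $\mathcal N_0\subseteq\mathcal N_2$, Theorem 1 gives $r_2(c)\to\frac12h(\mathcal N_0,c)$. By symmetry of $\mathcal N_0$, this limit is zero exactly when (a) holds. ∎

**Remark 3.** Let $n=2$ and $m=q=1$, let $A$ be known and Schur, and let $B=B^\circ+\vartheta[1\;\;-\lambda_0]^\intercal$ with $|\vartheta|\le\rho$. The channel from the unknown parameter to the output has its zero at $\lambda_0$. Equations (16) imply $(\lambda-\lambda_0)(\zeta-\zeta')=0$. So the whole state is recovered whenever $|\lambda_0|\ne1$, whereas passivity of this channel would need a minimum-phase zero.

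For $|\lambda_0|>1$ this recovery cannot be scheduled in advance. Suppose $\mathbb U=[-1,1]$ and $\mathbb X$ contains the reachable set. The input $u_t=\lambda_0^{t+1}$, $t<0$, gives a twin for $\vartheta=\pm\rho$. Hence the second state has $r_1\ge\rho|\lambda_0|$ for every $\mathbb D$.

### C. Persistent Disturbances

Bursting without excitation [13] and the dead-zone remedy [14] are classical. For interval plants, both can be measured against the optimum.

**Theorem 5.** Let Assumption 2 hold and let $F=S$.

(a) Let $m$ be even and $\ell$ a Golay number. For every $\delta>0$ and $\kappa\in(0,2)$, there are a plant and a trajectory on which (11) has $\limsup_t\tilde x_t^{(i)}=\ell(2\omega+\delta)$, the half-width of (2).

(b) For any $m$ and $\ell$, replace $e_t$ in the update of $\hat\psi_t$ by $\bar e_t\triangleq\operatorname{sign}(e_t)\max\{|e_t|-n\delta,0\}$. Then on every trajectory

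$$\limsup_t|\tilde x_t^{(i)}|\le\min\{\ell(2\omega+\delta),\;2k\omega+(n+k)\delta\}\le2r_3 .$$

*Proof.* Let $\tilde b_{j,t}$ be the $j$th row of $B-\hat B_t$. For $t\ge n$,

$$e_t=\sum_{j=1}^n\big(\tilde b_{j,t-1}u_{t-j}+\eta_t^{(j)}\big),\qquad \tilde x_t^{(i)}=\sum_{j>k}\big(\tilde b_{j,t}u_{t+k-j}+\eta_{t+k}^{(j)}\big). \tag{17}$$

In particular, $|\tilde x_t^{(i)}|\le\ell(2\omega+\delta)$.

(a) Take $B,B'=B^\circ\pm\rho G$ and $v$ as in the proof of (5), with $\gamma=1$. The true plant is $B$, started at the origin. We alternate two phases, separated by $n$ steps with $u=0$ and $d=0$.

In the first phase, apply pulses of height $\epsilon_0\triangleq\min\{1,\delta/(2\rho)\}$ to one input at a time, $n$ steps apart, cycling through the inputs. Set $d_t=(B'-B)u_t$, which lies in $\mathbb D$. Then

$$e_t=\sum_j(b_j'-\hat b_{j,t-1})u_{t-j}. \tag{18}$$

Each step multiplies one entry of $\hat B-B'$ by $1-\kappa\epsilon_0^2W_t$, which stays in a compact subset of $(-1,1)$. The projection acts entrywise and cannot increase this entry in modulus. So $\hat B$ can be brought arbitrarily close to $B'$.

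In the second phase, ending at time $t_0$, apply $u_t=v_{t-t_0}$. Set $\eta_{t_0+k}^{(j)}=\delta$ for $j>k$, with no other disturbance. By (4), identity (18) persists up to $t_0$. By (13), applied with $B'$ and zero noise, the Frobenius norm of $\hat B-B'$ does not increase. Then (17) shows that $\tilde x_{t_0}^{(i)}$ is arbitrarily close to $2\ell\omega+\ell\delta$. Repeat with increasing accuracy.

(b) For $t\ge n$ we have $|C\nu_t|\le n\delta$, so $(e_t-C\nu_t)\bar e_t\ge\bar e_t^2$. Hence

$$\|\tilde\psi_t\|^2\le\|\tilde\psi_{t-1}\|^2-\kappa(2-\kappa)W_t\bar e_t^2 .$$

It follows that $\limsup|e_t|\le n\delta$ and $\hat\psi_t-\hat\psi_{t-1}\to0$. Comparing the two identities in (17) at times $t+k$ and $t$ gives

$$\tilde x_t^{(i)}=e_{t+k}-\sum_{j\le k}\big(\tilde b_{j,t}u_{t+k-j}+\eta_{t+k}^{(j)}\big)+o(1).$$

Thus $\limsup|\tilde x_t^{(i)}|\le n\delta+k(2\omega+\delta)$. The comparison with $2r_3$ follows because (7) equals $\min\{\ell(\omega+\delta),\,k\omega+n\delta\}$. ∎

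## VI. Numerical Example

Consider any plant satisfying Assumption 2 with $n=11$, $m=2$, $\rho=0.05$ and $\delta=0.001$. For the second state, $\ell=10$ is a Golay number. The following values come from the formulas above, not from simulation.

| Quantity | Value |
|---|---|
| Half-width of (2) with $F=S$, approached repeatedly by (11) in the worst case | 2.010 |
| Smallest precomputed bound $r_1$ | 1.010 |
| Asymptotic error bound for (11) with a dead zone | 0.212 |
| Smallest online bound $r_2$ | 0.121 |
| Smallest actual error $r_3$ | 0.111 |

Theorem 4 also applies to the four-state example of [2]. Its vertices $\psi^{[1]}$ and $\psi^{[2]}$ share a steady state with $y^{(1)}=0.6\,y^{(2)}$, namely $u\approx(-0.90,\,3.85)$ and $y\approx(8.91,\,14.85)$. Their fourth states differ by $0.01|u^{(1)}|$. Condition (a) fails at $\lambda=1$, so no observer recovers that state on all trajectories.

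## VII. Conclusion

Without excitation, precomputed error bounds are limited by models that agree on the past. Online bounds and actual errors are limited only by models that can go on agreeing. On interval plants the two limits can differ by a factor of order $n$, and the first is essentially attained without learning. For square-summable disturbances, the state is recoverable exactly when no sinusoidal record hides it.

Two questions are not settled here. The value of $r_1$ outside the equality cases of Theorem 2 is only bracketed by (5). It also remains to design a recursively feasible MPC whose margin approaches $r_2$.

## Appendix I

*Proof of Lemma 2.* For every Golay number $\ell$ there are two sign sequences of length $\ell$ whose aperiodic autocorrelations sum to zero at all nonzero lags [15], [16]. For even $m$, use $m/2$ copies of this pair as the columns of $(g_j)$. Set $v_{-j}=g_j^\intercal$, and zero elsewhere. This gives (4) with $\gamma=1$.

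Since $\log_210$ is irrational, the ratio of consecutive Golay numbers tends to one. Padding with zero rows gives $\gamma(m,\ell)\to1$ for even $m$.

Placing solutions of (4) side by side shows that $m\gamma(m,\ell)$ is superadditive in $m$. Also $\gamma(1,\ell)\ge1/\ell$. All remaining claims therefore follow from $\liminf_\ell\gamma(1,\ell)\ge1/2$, which we prove with a chirp. The device of raising its curvature near the endpoints is also used in [19].

Fix $0<\epsilon<1/4$. Choose a smooth $\varphi$ on $[0,\pi]$ with $\varphi(0)=\varphi'(0)=0$, such that $\varphi''$

- is symmetric about $\pi/2$ and has integral $2$,
- is at least $2(1-\epsilon)/\pi$ everywhere, and
- is at least $7$ within some distance $2\theta_0$ of each endpoint.

Then $\varphi'(\pi)=2$ and $\varphi(\pi)=\pi$. For an integer $K$, put $U(\theta)=e^{\mathrm iK\varphi(\theta)}$ on $[0,\pi]$ and $U(-\theta)=\overline{U(\theta)}$. This function is continuous on the circle. Its Fourier coefficients are

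$$U_j=\frac1\pi\int_0^\pi\cos\Phi_j\,d\theta,\qquad \Phi_j\triangleq K\varphi-j\theta .$$

Constants below may depend on $\epsilon$ and $\varphi$. We use the standard estimates of [20, Ch. VIII].

If $j/K\in\varphi'([\theta_0,\pi-\theta_0])$, the stationary point $\theta_j$ stays away from the endpoints. Stationary phase gives, uniformly,

$$|U_j|\le\frac1\pi\sqrt{\frac{2\pi}{K\varphi''(\theta_j)}}+O(K^{-1})\le\big((1-\epsilon)K\big)^{-1/2}+O(K^{-1}).$$

For other $j$, van der Corput's second-derivative test bounds the contribution of the nearer end interval of length $2\theta_0$ by $8/(\pi\sqrt{7K})<K^{-1/2}$. On the rest, $\Phi_j'$ is monotone with $|\Phi_j'|\ge7K\theta_0$, so the contribution is $O(K^{-1})$. The final bound in the display thus holds for every $j$.

Let $D_j\triangleq\operatorname{dist}(j,[0,2K])$, and suppose $D_j\ge\epsilon K$. Then $|\Phi_j'|\ge D_j$. Integrate by parts twice. The first boundary term vanishes because $\sin\Phi_j=0$ at both endpoints. Hence $U_j=O(K/D_j^3)$, and these coefficients have absolute sum $O(K^{-1})$.

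Let $P$ be the Fourier sum of $U$ over the indices with $D_j<\epsilon K$. It has at most $2(1+\epsilon)K+1$ consecutive terms. Uniformly on the circle, $P=U+O(K^{-1})$, and hence $1/P=\overline U+O(K^{-1})$. For large $K$, the Fourier coefficients of both $P$ and $1/P$ are therefore at most $((1-2\epsilon)K)^{-1/2}$ in modulus. They are real, and their convolution is the unit pulse.

Multiply both coefficient sequences by $\sqrt{(1-2\epsilon)K}$ and shift their indices oppositely. With $K=\lfloor(\ell-1)/(2+2\epsilon)\rfloor$, this gives (4) for $m=1$ and $\gamma=(1-2\epsilon)K/\ell$. Let $\ell\to\infty$ and then $\epsilon\to0$. ∎
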